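# Branching Factor and Weighting Error in Abstract Search Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An expectimax tree remains optimal when states with the same optimal action are aggregated, provided that the states in each abstract node are weighted correctly. If the weights are wrong by $m$ in total variation at each step, the known remedy is to aggregate by value as well. With $k$ value classes per action, this gives a loss of order $md/k$ at depth $d$. We ask whether that is the best use of the extra branching, and show that it is not. Our main result determines the smallest achievable worst-case loss, up to absolute constants, for all $d$, $k$, and $m$. For fixed $k$ it is of order $md^{1/(2-2^{1-k})}$, so two classes per action give $md^{2/3}$ and three give $md^{4/7}$. Beyond about $2\log_2\log_2 d$ classes it is $m\sqrt d/k$. The optimal abstractions use the history to track the value as it moves, and we prove that abstractions of the state alone cannot improve on $md/k$. For fixed $k$, the optimal rate can be attained while enlarging the tree by a factor of only $2^{o(d)}$.

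## Introduction

The cost of lookahead search in a Markov decision process (MDP) depends heavily on the stochastic branching factor, the number of outcomes that the search distinguishes after each action. Hostetler, Fern, and Dietterich (2014) showed that state aggregation can reduce this number to the number of actions $|\mathcal A|$ at no loss. It suffices to group states by their optimal action.

That guarantee requires every abstract node to weight its ground trajectories by their true conditional probabilities. A search that keeps a few particles per node, or uses a learned abstract model, does not have these weights. The same authors bounded the resulting loss by $2d(p+mq)$. Here $d$ is the depth, $m$ is the weighting error per step, $p$ measures disagreement about the best action within a node, and $q$ bounds the spread of values within a node. If values lie in $[0,1]$ and we can afford branching $k|\mathcal A|$, then sorting values into $k$ equal bins gives loss at most $2md/k$.

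In this paper, we ask how small the loss can be made with branching $k|\mathcal A|$. The nodes of an abstract tree are sets of trajectories, so each node is free to partition its successors differently. We find that this freedom changes the dependence on depth. Define

$$\Gamma(d,k)=\min_{1\le j\le k}\frac{d^{\alpha_j}}{k-j+1},\qquad \alpha_j=\frac1{2-2^{1-j}}. \tag{1}$$

We show that the optimal worst-case loss is $\Theta(\min\{1,m\Gamma(d,k)\})$, with absolute constants. The term $j=1$ is the known rate. The table gives some cases, each capped at a constant.

| Stochastic branching | Best abstraction of states | Best abstraction of trajectories |
|---|---|---|
| $\lvert\mathcal A\rvert$ | $md$ | $md$ |
| $2\lvert\mathcal A\rvert$ | $md$ | $md^{2/3}$ |
| $3\lvert\mathcal A\rvert$ | $md$ | $md^{4/7}$ |
| $k\lvert\mathcal A\rvert$, with $k\ge2\log_2\log_2d+4$ | $md/k$ | $m\sqrt d/k$ |

The case $k=2$ shows the idea. Along a trajectory, the optimal value behaves like a bounded martingale. Let the extra bit report whether the value is still in a window of width about $\sigma$. While it is, a weighting error can move the value by only about $\sigma$. The value leaves the window about $\sigma^{-2}$ times regardless of $d$, and later bits can find it again at constant amortized cost. The total is $m(d\sigma+\sigma^{-2})$, which is of order $md^{2/3}$ at $\sigma=d^{-1/3}$.

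We first relate the loss to the expected spread of the nodes along a path. We then construct abstractions that keep this quantity small, even though the weighting errors disturb the process being tracked. Finally, we prove matching lower bounds for both columns of the table.

## Background

We consider a finite MDP $M=\langle\mathcal S,\mathcal A,P,R\rangle$ with $|\mathcal A|\ge2$. Its states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_d$, with $d\ge4$, and each transition leads to the next layer. The optimal values are $V^*=R$ on $\mathcal S_d$ and otherwise

$$Q^*(s,a)=R(s)+\sum_{s'}P(s,a,s')V^*(s'),\qquad V^*(s)=\max_aQ^*(s,a).$$

We assume that rewards are nonnegative and scaled so that $V^*\le1$ everywhere. We write $\operatorname{gap}(s,a)=V^*(s)-Q^*(s,a)$. All constants, including those in asymptotic notation, are absolute.

### Abstract Expectimax Trees

A *trajectory* is a sequence $t=s_0a_1s_1\dots a_is_i$ with $s_l\in\mathcal S_l$. It inherits its reward, values, and transitions from its last state. An *abstraction function* $\chi$ assigns each trajectory a label in a finite set $\mathcal X$. It is a *state abstraction* if the label depends only on the last state.

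The *history* of $t$ is $a_1\chi(t_1)\dots a_i\chi(t_i)$, where $t_l$ is the prefix of length $l$. We identify a history $h$ with the set of trajectories that have it. The nonempty histories are the nodes of the abstract tree, whose stochastic branching factor is at most $|\mathcal X|$. The *spread* of a node is

$$\omega(h)=\max_{t\in h}V^*(t)-\min_{t\in h}V^*(t).$$

A partition is *$(p,q)$-consistent* if every class has spread at most $q$ and has an action whose gap is at most $p$ throughout the class.

### Weighting Functions

Following Hostetler, Fern, and Dietterich (2014), a *weighting function* $\mu$ gives each node $h$ a distribution $\mu_h$ over its trajectories. The abstract rewards and transitions are

$$\mathcal R_\mu(h)=\sum_{t\in h}\mu_h(t)R(t),\qquad \mathcal P_\mu(h,a,h')=\sum_{t\in h}\mu_h(t)\sum_{t'\in h'}P(t,a,t').$$

When $\mathcal P_\mu(h,a,h')>0$, the exact update of the parent's weights is

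$$[\mu]^*_{h'}(t')=\frac{\sum_{t\in h}\mu_h(t)P(t,a,t')}{\mathcal P_\mu(h,a,h')},\qquad t'\in h'.$$

We say that $\mu$ has *divergence at most $m$* if $\frac12\|\mu_{h'}-[\mu]^*_{h'}\|_1\le m$ at all such nodes. Thus $m=0$ means exact weights, and $m=1$ allows any weights, such as a single representative per node.

The *loss* of $\langle\chi,\mu\rangle$ is the largest $\operatorname{gap}(s_0,a)$ among root actions $a$ that are optimal in the abstract tree. Let $\operatorname{Loss}_m(M,\chi)$ be its supremum over weighting functions with divergence at most $m$.

## The Cost of Weighting Error

It is useful to view a weighting error as an occasional replacement of the current trajectory by another in the same node. Fix $\chi$, a weighting function $\mu$ with divergence at most $m$, and an abstract policy $\pi$ mapping nodes to actions. Define the *perturbed process* as follows. Start with $T_0=Z_0=s_0$ at the root $H_0$. For $i=1,\dots,d$:

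1. Extend $T_{i-1}$ by the action $\pi(H_{i-1})$ and a successor drawn from $P$. Call the result $Z_i$, and let $H_i$ be its history.
2. Draw $T_i\in H_i$ from $Z_i$, using a kernel that carries $[\mu]^*_{H_i}$ to $\mu_{H_i}$ and satisfies $\mathbb P(T_i\ne Z_i\mid H_i)\le m$.

A maximal coupling provides such a kernel. By induction, given $H_i=h$, the laws of $Z_i$ and $T_i$ are $[\mu]^*_h$ and $\mu_h$. Hence $H_i$ follows the abstract dynamics, and the abstract value of $\pi$ is $\mathcal V^\pi_\mu=\mathbb E\sum_{i=0}^dR(T_i)$.

Let $\mathcal F_i$ contain everything up to and including $T_i$, and put

$$J_i=V^*(T_i)-V^*(Z_i),\qquad G_i=\operatorname{gap}(T_i,\pi(H_i)),$$

with $G_d=0$. The Bellman equation gives

$$\mathbb E[V^*(Z_{i+1})\mid\mathcal F_i]=V^*(Z_i)+J_i-R(T_i)-G_i. \tag{2}$$

Summing, and using $V^*(T_d)=R(T_d)$, we obtain

$$\mathcal V^\pi_\mu=V^*(s_0)+\mathbb E\sum_{i=0}^d(J_i-G_i). \tag{3}$$

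Since $T_i$ and $Z_i$ lie in the same node,

$$\mathbb E\big[\,|J_i|\;\big|\;H_i\big]\le m\,\omega(H_i). \tag{4}$$

These facts give a version of the bound of Hostetler, Fern, and Dietterich (2014) in which the largest spread is replaced by an expected spread.

**Lemma 1.** *Suppose every internal node has an action whose gap is at most $p$ throughout the node. Then the loss of $\langle\chi,\mu\rangle$ is at most $dp+2m\overline W$, where $\overline W=\max_\pi\mathbb E\sum_{i=1}^d\omega(H_i)$.*

*Proof.* By (3) and (4), the policy that takes these actions has abstract value at least $V^*(s_0)-m\overline W-dp$. Any policy with root action $a$ has abstract value at most $V^*(s_0)+m\overline W-\operatorname{gap}(s_0,a)$. Compare the two bounds for an optimal abstract policy. □

## Tracking Abstractions

Lemma 1 tolerates nodes with large spread if they are seldom visited. We exploit this with a *tracker*, which reads numbers $u_1,u_2,\dots\in[0,1]$. Before each step it chooses a partition of $[0,1]$ into at most $k$ cells. It then emits the index of the cell $C_i$ containing $u_i$. Its choice of partition depends only on the symbols it has already emitted.

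Fix $j$ with $2\le j\le k$, and set

$$n=1+\Big\lfloor\frac{k-j}3\Big\rfloor\ge\frac{k-j+1}3,\qquad\lambda=d^{1/(2^j-1)}.$$

Fix also a *resolution* $\sigma\ge\sqrt{\lambda/d}=d^{\alpha_j-1}$. These choices ensure that

$$1\le\lambda\le d\sigma^2,\qquad\sigma\lambda^{2^{j-1}-1}\ge1. \tag{5}$$

### Partitions Around a Guess

Each partition is fine near a guessed value $z$, and its cell diameters grow quadratically with the distance from $z$.

**Lemma 2.** *For all $z\in\mathbb R$ and $\rho\ge\sigma$, there is a partition of $[0,1]$ into at most $k$ cells, each contained in or disjoint from $[z-\rho,z+\rho]$. Cells inside this interval have diameter at most $2\rho/n$. Each cell $C$ outside it has diameter at most $2\lambda\operatorname{dist}(z,C)^2/(n\sigma)$.*

*Proof.* We partition the real line and intersect with $[0,1]$. First cut $[z-\rho,z+\rho]$ into $n$ equal intervals.

Next let $y_l=n\rho/(n-l)$. For $0\le l\le n-2$, use the two intervals that make up $\{u:y_l<|u-z|\le y_{l+1}\}$. Each has length $y_ly_{l+1}/(n\rho)\le2y_l^2/(n\rho)$.

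Finally let $y'_l=n\rho\lambda^{2^l-1}$. For $0\le l\le j-2$, use $\{u:y'_l<|u-z|\le y'_{l+1}\}$ as a single cell. Its diameter is at most $2y'_{l+1}=2\lambda(y'_l)^2/(n\rho)$. Add all remaining points to the last of these cells. The bound still holds within $[0,1]$, because $y'_{j-1}\ge1$ by (5).

The number of cells is at most $n+2(n-1)+(j-1)\le k$. □

To *query* $(z,\rho)$ is to use this partition for one step. The query is a *hit* if $|u_i-z|\le\rho$ and a *miss* otherwise. The emitted symbol determines which occurred.

### The Tracker

The tracker keeps a center $c$ and a scale $r\ge2\sigma$, initially $c=1/2$ and $r=\max\{1,2\sigma\}$. It works in rounds of two kinds.

- **Holding round** ($r=2\sigma$). Query $(c,2r)$ at every step. The round *fails* at the first miss.
- **Search round** ($r>2\sigma$). On consecutive steps, query $(z,r/2)$ for $z=c-\frac{3r}4,\ c-\frac r4,\ c+\frac r4,\ c+\frac{3r}4$. At the first hit the round *succeeds*, and the tracker sets $c\leftarrow z$ and $r\leftarrow\max\{r/2,2\sigma\}$. After four misses the round *fails*.

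The *reach* of a round is the maximum of $2r$ and the distances from each of its query centers to the corresponding emitted cell. After a failed round, the tracker keeps $c$ and sets $r$ to the reach of that round.

A step is *quiet* if it is a hit in a holding round, and *active* otherwise. Each round has at most four active steps.

Consider a run of $\zeta\le d$ steps whose inputs approximate a sequence $v_0,\dots,v_\zeta\in[0,1]$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the steps at which rounds succeed. *Epoch* $e$ consists of the steps in $(\tau_{e-1},\tau_e]$, with the last epoch ending at $\zeta$. Define

$$D_e=\max_{i\in\text{epoch }e}|v_i-v_{\tau_{e-1}}|,\qquad S_\iota=1+\sum_{e:\,\tau_{e-1}>\iota}D_e^2.$$

**Lemma 3.** *There is a constant $K_1$ with the following property. If $|u_i-v_i|\le\sigma/8$ for all $i$, then for every $\iota\ge0$,*

$$\sum_{\iota<i\le\zeta}\operatorname{diam}C_i\le K_1\frac{d\sigma}nS_\iota,$$

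*and at most $K_1S_\iota/\sigma^2$ steps after step $\iota$ are active.*

*Proof.* Assume $\iota<\zeta$. Put $u_0=v_0$, and call $u_{\tau_{e-1}}$ the *anchor* of epoch $e$. The anchor is within $r$ of $c$ when the epoch begins. This remains true during the epoch, since $c$ is fixed and $r$ only grows.

Consider a round of scale $r$ in epoch $e$. Each of its inputs is within $D_e+\sigma/4\le D_e+r/8$ of the anchor. Each of its query centers is within $7r/4$ of the anchor. Its reach is therefore at most $D_e+2r$.

Suppose the round fails. If it is a search round, one of its query centers is within $r/4$ of the anchor, and the miss there shows that an input is more than $r/4$ from the anchor. If it is a holding round, an input is more than $r$ from the anchor. In both cases $r\le8D_e$, and the reach is at most $17D_e$. The reaches of successive failed rounds in an epoch at least double, so their squares sum to at most $\frac43(17D_e)^2$.

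Only the last round of an epoch can be other than a failure. Let $r_e$ be its scale. Only the final epoch can lack an active step, and in that case we discard it. If epoch $e$ contains a failure, then $r_e\le17D_e$. Otherwise it is a single search round, with scale $r_{e-1}/2$ if $e\ge2$ and scale $1$ if $e=1$. It follows that $r_e\le17$ for all $e$, and that

$$r_e^2\le(17D_e)^2+r_{e-1}^2/4\qquad(e\ge2).$$

Let $e_0$ be the epoch containing step $\iota+1$. Summing this recurrence gives $\sum_{e\ge e_0}r_e^2\le\frac43\cdot17^2S_\iota$. Also $\sum_{e\ge e_0}D_e^2\le S_\iota$, since $D_{e_0}\le1$. For an active step $i$, let $w_i$ be the reach of its round. Then

$$\sum_{i>\iota\text{ active}}w_i^2\le4\sum_{e\ge e_0}\Big[\tfrac43(17D_e)^2+(D_e+2r_e)^2\Big]=O(S_\iota).$$

Since $w_i\ge\sigma$, this bounds the number of active steps.

By Lemma 2, a quiet step has $\operatorname{diam}C_i\le8\sigma/n$. An active step, whether a hit or a miss, has $\operatorname{diam}C_i\le2\lambda w_i^2/(n\sigma)$, which is at most $2(d\sigma/n)w_i^2$ by (5). Summing completes the proof. □

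### From Tracker to Abstraction

Let $\hat\pi:\mathcal S\to\mathcal A$ and $\hat V:\mathcal S\to[0,1]$ satisfy

$$\operatorname{gap}(s,\hat\pi(s))\le p\quad(s\notin\mathcal S_d),\qquad|\hat V(s)-V^*(s)|\le q/2. \tag{6}$$

Any $(p,q)$-consistent partition of the states, however many classes it has, supplies such functions. Take the common action of each class and the midpoint of its values. The choice $\hat\pi=\pi^*$, $\hat V=V^*$ has $p=q=0$.

To label $t=s_0a_1s_1\dots a_is_i$, run the tracker on $\hat V(s_1),\dots,\hat V(s_i)$ and set

$$\chi(t)=\big(\hat\pi(s_i),\ \text{the $i$th symbol emitted}\big).$$

This *tracking abstraction* has $k|\mathcal A|$ labels. It can be computed along a simulated trajectory while storing only a constant number of real numbers. A history $h$ determines the last emitted cell $C$, and $\omega(h)\le\operatorname{diam}C+q$.

We also allow a *budget* $N\le\infty$. After its $N$th active step, the tracker switches off and emits a fixed symbol from then on. From here on, $\zeta\le d$ denotes the last step at which it is on.

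## Optimality Results

We now prove the upper bounds, and then show that the rate $\Gamma(d,k)$ cannot be improved.

### Upper Bounds

The analysis has a circular dependence. Wide cells let weighting errors move the value, and movement of the value produces wide cells. The next lemma shows that this feedback costs only a constant factor whenever the final bound is nontrivial.

**Lemma 4.** *There is a constant $K_2$ with the following property. Consider a tracking abstraction with $\sigma\ge4q$ and any budget. Let $U=d(q+K_2\sigma/n)$, and suppose $mU\le1/2$. Then in the perturbed process of any abstract policy, for any node $h$ of depth $\iota$ that has positive probability,*

$$\mathbb E\Big[\sum_{\iota<i\le\zeta}\omega(H_i)\,\Big|\,H_\iota=h\Big]\le2U,$$

*and the conditional expected number of active steps after step $\iota$ is at most $K_2/\sigma^2$.*

*Proof.* All expectations are conditional on $H_\iota=h$. Let $W$ denote the expectation to be bounded.

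Put $u_i=\hat V(Z_i)$ and $v_i=V^*(Z_i)$, so that $|u_i-v_i|\le\sigma/8$. The tracker's state is a function of its past symbols, so replacing $Z_i$ by $T_i$ does not change that state. The symbols in $H_d$ are therefore exactly those emitted on the input $u_1,\dots,u_d$, and Lemma 3 applies. The times $\tau_e$ and $\zeta$ are stopping times determined by the histories.

By (2), we can write

$$v_{i+1}-v_i=J_i-\ell_i+\xi_{i+1},$$

where $\ell_i=R(T_i)+G_i\ge0$ and $\mathbb E[\xi_{i+1}\mid\mathcal F_i]=0$. Unmarked sums below run over $\iota<i<\zeta$. The event $\{i<\zeta\}$ is determined by $H_i$, so (4) gives $\mathbb E\sum|J_i|\le mW$. The increments of $v$ sum to at least $-1$, so $\mathbb E\sum\ell_i\le1+mW$. Thus

$$\Lambda:=\mathbb E\sum(|J_i|+\ell_i)\le1+2mW.$$

The conditional mean $v_i+J_i-\ell_i$ of $v_{i+1}$ lies in $[0,1]$, and hence

$$\mathbb E[\xi_{i+1}^2\mid\mathcal F_i]=\mathbb E[v_{i+1}^2\mid\mathcal F_i]-(v_i+J_i-\ell_i)^2\le\mathbb E[v_{i+1}^2-v_i^2\mid\mathcal F_i]+2(|J_i|+\ell_i).$$

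Telescoping gives $\mathbb E\sum\xi_{i+1}^2\le1+2\Lambda$.

Consider an epoch with $\tau_{e-1}>\iota$. Let $\Xi_e$ be the largest absolute partial sum of its martingale increments, and let $B_e$ be the sum of $|J_i|+\ell_i$ over its increments. Then $D_e\le\Xi_e+B_e$. Since $D_e\le1$, we have $D_e^2\le D_e\Xi_e+B_e$, and therefore $D_e^2\le\Xi_e^2+2B_e$. Applying Doob's $L^2$ inequality in each epoch, we find

$$\mathbb ES_\iota\le1+4(1+2\Lambda)+2\Lambda\le20(1+mW).$$

Take $K_2=40K_1$. Lemma 3 now gives

$$W\le dq+20K_1\frac{d\sigma}n(1+mW)\le U(1+mW).$$

As $W$ is finite and $mU\le1/2$, we conclude that $W\le2U$. Then $mW\le1$ and $\mathbb ES_\iota\le40$, and the bound on active steps follows from Lemma 3. □

**Theorem 1.** *For every MDP, every $k\ge1$, and all $\hat\pi,\hat V$ satisfying (6), there is an abstraction function $\chi$ with $k|\mathcal A|$ labels, computed from $\hat\pi$ and $\hat V$ along the trajectory, such that for all $m\in[0,1]$,*

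$$\operatorname{Loss}_m(M,\chi)\le dp+O\big(m\,[\,dq+\Gamma(d,k)\,]\big).$$

*Proof.* Let $j$ attain the minimum in (1). If $j=1$, label each state by $\hat\pi$ and by the position of $\hat V$ among $k$ equal bins. Every spread is at most $q+1/k$, and Lemma 1 gives the result.

If $j\ge2$, use the tracking abstraction with $\sigma=\max\{d^{\alpha_j-1},4q\}$ and $N=\infty$. Then $U=O(dq+\Gamma(d,k))$. If $mU\le1/2$, Lemmas 1 and 4 bound the loss by $dp+4mU$. Otherwise the loss is at most $1<2mU$. □

Multiplying the branching factor by $k$ could multiply the size of the tree by $k^d$. Because most steps are quiet, this can be avoided. We compare with the *ideal tree*, given by the state abstraction $\pi^*$.

**Theorem 2.** *Let $k\ge2$ and $d^{\alpha_k-1}\le\sigma\le1$. Every MDP has an abstraction function $\chi$ with $k|\mathcal A|$ labels such that $\operatorname{Loss}_m(M,\chi)=O(md\sigma)$ for all $m$, and whose tree is larger than the ideal tree by a factor of at most*

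$$\exp\big(O(\sigma^{-2}\log d\,\log(dk))\big).$$

*Proof.* Use the tracking abstraction with $p=q=0$ and $j=k$, so that $n=1$. Set $N_0=\lceil2K_2/\sigma^2\rceil$ and use the budget $N=N_0\lceil\log_2d\rceil$.

As before, we may assume $mU\le1/2$. By Lemma 4 and Markov's inequality, from any node of positive probability, the chance of $N_0$ further active steps is at most $1/2$. Apply this at the root and at the nodes where the count of active steps reaches $N_0,2N_0,\dots$. The budget is exhausted with probability at most $1/d$. Steps after $\zeta$ thus add at most $1$ to the expected total spread, and Lemma 1 bounds the loss by $2m(2U+1)=O(md\sigma)$.

Since $n=1$, a quiet step has only one possible symbol. A symbol sequence of given length is therefore determined by the positions and symbols of its active steps. Each node of the ideal tree splits into at most $(dk+1)^N$ nodes. □

For every fixed $k\ge2$, taking $\sigma=d^{\alpha_k-1}$ gives loss $O(md^{\alpha_k})$ with size factor $2^{o(d)}$. For $k=2$ the factor is $\exp(O(d^{2/3}\log^2d))$. For large $d$, taking $k=\lceil\log_2\log_2d\rceil+1$ and $\sigma=(\log^2d)/\sqrt d$ gives loss $O(m\sqrt d\log^2d)$, again with factor $2^{o(d)}$.

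### Lower Bounds

Both lower bounds use a *walk MDP*. Its parameters are $\varepsilon\in(0,1/2)$ and a symmetric, finitely supported step distribution $\nu$ on $[-\frac1{12},\frac1{12}]$ with variance at most $1/(144d)$.

A walk state is a pair $(v,b)$, consisting of a *position* $v$ and a *required action* $b$. It is *live* if $v\in[\frac14,\frac34]$ and its depth is less than $d$. Live states have zero reward. From a live state, the required action leads to $(v+Y,b')$, where $Y\sim\nu$ and $b'$ is independent and uniform on $\mathcal A$. Any other action leads to a chain of dead states with zero reward. A walk state that is not live pays its position and, if the depth allows, leads to the dead chain.

The root is a live state at position $1/2$, and we call its required action *play*. As an exception, its other actions lead to a safe state that pays $1/2-\varepsilon$ and then leads to the dead chain. By backward induction, $V^*(v,b)=v$. Playing is thus optimal, and every other root action has gap $\varepsilon$.

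In both proofs we may assume $0<m\le1/2$, since $\operatorname{Loss}_m$ is nondecreasing in $m$. We define the weights from the root down by a *lowering rule*. To sample from $\mu_h$, first sample from $[\mu]^*_h$. If the result ends in a live state, then with probability $m$ replace it by a designated trajectory of $h$ that ends in a live state at no higher position. Where $[\mu]^*_h$ is undefined, choose $\mu_h$ arbitrarily. The divergence is at most $m$, and we use this replacement as the kernel of the perturbed process.

The safe actions have abstract value exactly $1/2-\varepsilon$. By (3), a policy that plays has abstract value $1/2-L$, where

$$L=\mathbb E\sum_{i=1}^d(|J_i|+G_i).$$

If $L>\varepsilon$ for every such policy, then the loss is $\varepsilon$.

Call $|J_i|+G_i$ the *cost* of step $i$. Call step $i\in\{1,\dots,d-1\}$ *central* if $T_{i-1}$ is live, its position is in $[\frac13,\frac23]$, and the policy takes its required action. At a central step, $Z_i$ is live. Given $\mathcal F_{i-1}$ and $Z_i$, the expected cost is then

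- at least $(1-m)/4\ge1/8$ if $\pi(H_i)$ is not the required action of $Z_i$, and
- in all cases at least $m$ times the drop in position that the lowering rule assigns to $Z_i$.

**Lemma 5.** *If a policy plays and has $L\le1/500$, its expected number of central steps is at least $3d/8$.*

*Proof.* Draw the steps $Y_1,\dots,Y_d$ in advance. By Kolmogorov's inequality, some partial sum has magnitude at least $1/8$ with probability at most $64/144$. By Markov's inequality, the total cost is at least $1/24$ with probability at most $24/500$. With probability above $1/2$, neither happens. In that case, by induction, the position stays within $\frac18+\frac1{24}=\frac16$ of $\frac12$ and the required action is always taken, because a wrong action would cost at least $1/3$. All $d-1$ steps are then central, and $(d-1)/2\ge3d/8$. □

**Theorem 3.** *There is a constant $c_0>0$ such that for all $d\ge4$, $k\ge1$, $|\mathcal A|\ge2$, and $m\in[0,1]$, some MDP $M$ has*

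$$\operatorname{Loss}_m(M,\chi)\ge c_0\min\{1,m\Gamma(d,k)\}$$

*for every abstraction function $\chi$ with $k|\mathcal A|$ labels.*

*Proof.* We choose steps of more sizes than a node can distinguish. Let $j\le k$ be the largest integer with $\lambda=d^{1/(2^j-1)}\ge4$. For this proof, set $n=k-j+1$ and $\sigma=\sqrt{\lambda/d}$, so that $d\sigma/n\ge\Gamma(d,k)$. If $n\ge2$, then $d^{1/(2^{j+1}-1)}<4$, and hence $\lambda<64$.

Define $k+n$ weighted *atoms* in $[0,1]$.

- The $2n-1$ inner atoms are $l\sigma/(2n-1)$ for $0\le l\le2n-2$. Each has weight $1/(2n-1)$.
- The $j$ outer atoms are $x_l=2^{-l}\sigma\lambda^{2^l-1}$ for $0\le l\le j-1$. Atom $x_l$ has weight $\sigma/x_{l+1}$, except for the last, $x_{j-1}=2^{1-j}$, which has weight $1/d$.

We have $x_0=\sigma$ and $x_{l+1}\ge2x_l$, so the total weight lies in $[1,3]$. For every atom but the last,

$$(\text{weight})\times(\text{distance to the next atom})\ge\gamma:=\frac{\sigma}{4n^2}. \tag{7}$$

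In particular, these atoms have weight at least $\gamma$.

The weighted sum of squares of the atoms is at most $69/d$. Indeed, the inner atoms contribute $0$ if $n=1$, and at most $\sigma^2<64/d$ otherwise. An outer atom other than the last contributes $\sigma x_l^2/x_{l+1}=2^{1-l}/d$, and the last contributes at most $1/d$.

Let $\nu$ be the law of $\pm x/100$, where $x$ is an atom drawn in proportion to its weight and the sign is fair. Its variance is at most $69/(10^4d)<1/(144d)$, as required.

Fix $\chi$. At each node $h$, let the lowering rule designate a live trajectory of lowest position in the support of $[\mu]^*_h$. Fix a policy that plays, and condition on $\mathcal F_{i-1}$ at a central step with current position $v$.

Consider the $(k+n)|\mathcal A|$ successors $(v-x/100,b)$, where $x$ is an atom and $b$ is an action. Each has probability at least the weight of $x$ divided by $6|\mathcal A|$. They fall into at most $k|\mathcal A|$ child nodes, and each is in the support of $[\mu]^*_{h'}$ at its node $h'$. In each child $h'$, mark the lowest of these successors with $b=\pi(h')$, if there is one. At least $n|\mathcal A|$ successors are unmarked.

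An unmarked successor either receives the wrong action or shares its node with a lower successor. In the first case, its expected cost is at least $1/8$. In the second, its atom is not the last, and its expected cost is at least $m/100$ times the distance to the next atom. By (7), the expected cost of the step is at least

$$\frac{n|\mathcal A|}{6|\mathcal A|}\min\Big\{\frac{m\gamma}{100},\frac1{8d}\Big\}\ge\frac{\min\{1,m\Gamma(d,k)\}}{2400\,d}.$$

By Lemma 5, either $L>1/500$ or $L\ge\min\{1,m\Gamma(d,k)\}/6400$. Taking $\varepsilon=10^{-4}\min\{1,m\Gamma(d,k)\}$ completes the proof. □

The next result shows that the use of history in Theorem 1 is essential. It applies even though a state abstraction may use a different partition at every depth.

**Theorem 4.** *There is a constant $c_1>0$ such that for all $d\ge4$, $k\ge1$, $|\mathcal A|\ge2$, and $m\in[0,1]$, some MDP $M$ has*

$$\operatorname{Loss}_m(M,\chi)\ge c_1\min\{1,md/k\}$$

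*for every state abstraction $\chi$ with $k|\mathcal A|$ labels.*

*Proof.* Let $B=100k$, $\eta=1/(12B\sqrt d)$, and $\beta=1/(1000k)\ge\eta$. Let $\nu$ be uniform on $2B$ points, spaced $\eta$ apart and symmetric about zero. Steps have magnitude at most $1/(12\sqrt d)$, so $\nu$ meets our conditions. The positions in each layer lie on a lattice with spacing $\eta$.

We need two facts about a sum of $r$ independent steps. First, each of its values has probability at most $1/(B\sqrt r)$. To see this, write a step, up to translation and scaling, as $B$ times a fair bit plus an independent uniform element of $\{0,\dots,B-1\}$. Condition on all but one of the uniform elements, and use the bound $1/\sqrt r$ on the probabilities of a fair binomial.

Second, the distribution of the sum is log-concave and hence unimodal. A shift by one lattice unit therefore changes it in total variation by its largest probability. It follows that a lattice shift by $x$ changes the probability of any set by at most $12|x|\sqrt{d/r}$.

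Fix a state abstraction. In each layer, call a lowest live state with a given label the *bottom* of that label. Let the lowering rule replace the last state of a live trajectory by the bottom of its label. This preserves the history.

Call a lattice position $v$ in layer $i$ *covered* if at least $|\mathcal A|/2$ labels have their bottom in $[v-\beta,v]$. Let $E_i$ be the set of covered positions. Double counting gives $|E_i|\le2k(\beta/\eta+1)\le4k\beta/\eta$.

Fix a policy that plays, and suppose $L\le1/500$. Define

$$X_i=\frac12+\sum_{l\le i}Y_l+\sum_{l<i}J_l.$$

At a central step, $X_i$ is the position of $Z_i$. Without the terms $J_l$, it would lie in $E_i$ with probability at most $|E_i|/(B\sqrt i)\le48k\beta\sqrt{d/i}$. Insert the terms $J_1,\dots,J_{i-1}$ one at a time, in that order. When $J_l$ is inserted, the steps $Y_{l+1},\dots,Y_i$ are independent of $J_l$ and of all other terms present. Hence

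$$\mathbb P(X_i\in E_i)\le48k\beta\sqrt{d/i}+12\sum_{l<i}\mathbb E|J_l|\sqrt{d/(i-l)}.$$

The sum of these bounds over $i$ is at most $96k\beta d+24Ld<0.15d$. By Lemma 5, the expected number of central steps that land at uncovered positions is at least $d/5$.

Condition on the past and on the new position $v$ at such a step. The new required action $b$ is still uniform. Call $b$ *cheap* if the policy takes $b$ at the resulting node and the bottom of the label of $(v,b)$ lies in $[v-\beta,v]$. Distinct cheap actions have distinct labels, because the policy takes one action per child node. Since $v$ is uncovered, fewer than half of the actions are cheap. Each of the others has expected cost at least $\min\{1/8,m\beta\}=m\beta$.

Thus $L\ge m\beta d/10$. Including the case $L>1/500$, every policy that plays has $L\ge10^{-4}\min\{1,md/k\}$. Take $\varepsilon$ to be half of this quantity. □

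The weights in this last proof may fall on trajectories of probability zero, which the definitions permit. This is not essential. Mix every transition with a sufficiently small amount of the uniform distribution on the next layer, and keep the same lowering rule. Ground values and values of the perturbed process are continuous in $P$, and there are finitely many state abstractions and policies. The theorem therefore also holds for MDPs in which every trajectory has positive probability.

Combining these theorems with the case $p=q=0$ of Theorem 1, and with the bound for equal bins, gives the following.

**Corollary 1.** *For abstraction functions with $k|\mathcal A|$ labels,*

$$\sup_M\min_\chi\operatorname{Loss}_m(M,\chi)=\Theta\big(\min\{1,m\Gamma(d,k)\}\big).$$

*If $\chi$ is restricted to state abstractions, the same quantity is $\Theta(\min\{1,md/k\})$.*

Two regimes of (1) are simple. If $d\ge4^{2^k-1}$, then $\Gamma(d,k)=d^{\alpha_k}$. If $k\ge2\log_2\log_2d+4$, then $\sqrt d/k\le\Gamma(d,k)\le2\sqrt{2d}/k$, where the upper bound comes from $j=\lceil\log_2\log_2d\rceil+1$. Setting $m=1$ in the second regime gives our last result.

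**Corollary 2.** *For $\varepsilon$ below an absolute constant, the stochastic branching needed in the worst case to guarantee loss at most $\varepsilon$ under every weighting function is $\Theta(|\mathcal A|\sqrt d/\varepsilon)$. For state abstractions it is $\Theta(|\mathcal A|d/\varepsilon)$.*

## Related Work

Our framework is that of Hostetler, Fern, and Dietterich (2014), which builds on the criteria of Li, Walsh, and Littman (2006). Their later work refines the partition at individual nodes during search (Hostetler, Fern, and Dietterich 2015; 2017), so node-dependent abstractions are not new. Our contribution is to determine how much they can gain at a given branching factor. Loss bounds in terms of the largest error within a class are given by Van Roy (2006) and by Abel, Hershkowitz, and Littman (2016). Bounds that weight local errors by node probabilities, as Lemma 1 does, are known for scenario trees (Keutchayan, Munger, and Gendreau 2017).

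Extreme state aggregation asks how many abstract states suffice for all environments and all weightings (Hutter 2016; Majeed and Hutter 2021). Those abstractions are functions of history, but they place values on a fixed grid and count the total number of states. Corollary 2 answers the corresponding question for the branching factor.

Several of our tools come from elsewhere. The $\sqrt d$ variation of a bounded martingale is classical (Mertens and Zamir 1977), and total-variance arguments are standard in reinforcement learning (Azar, Munos, and Kappen 2013). The tracker draws on companding (Bennett 1948), adaptive delta modulation (Jayant 1970), zooming quantizers (Brockett and Liberzon 2000; Kostina et al. 2022), and binary search with backtracking (Feige et al. 1994).

Recent work on causal quantization treats one-bit tracking of a Wiener process (Cosandal, Liyanaarachchi, and Ulukus 2025) and entropy rates at a fixed error tolerance (Cont and Heidari 2026). Our problem differs in that the alphabet is fixed, the jumps are arbitrary, the cost is the diameter of the emitted cell, and that diameter feeds back into the source. The exponent $\sigma^{-2}$ in Theorem 2 parallels the Brownian scaling in functional quantization (e.g. He and Yuan 2026). The exponents $\alpha_k$ also arise in batched bandits, through a similar balancing of $k$ scales (Perchet et al. 2016).

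## Summary

We have determined, up to constants, how far additional stochastic branching can protect an abstract expectimax tree from errors in its weights. With $k$ classes per action, state abstractions lose order $md/k$, whereas abstractions that track the value lose order $m\Gamma(d,k)$, and neither rate can be improved. For fixed $k$, tracking enlarges the ideal tree only by a subexponential factor.

Like the ideal abstraction, our construction presupposes information about optimal actions and values. The results therefore describe what a tree of limited branching can represent. Whether comparable partitions can be learned during search remains open.
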